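\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rup}{r_\uparrow}
\newcommand{\rdo}{r_\downarrow}

\begin{document}
\title{When do two overlaps determine retrieval in a\\ randomly diluted neural network with low activity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Hebbian network of $0/1$ neurons with randomly diluted synapses, parallel updating and a constant threshold $Q$. Its dynamics is usually computed from two overlaps with a stored pattern, for a cue with randomly placed errors. We ask when these overlaps fix the outcome for \emph{every} cue. The size $N$ and the number of connections per neuron tend to infinity. Then the pattern activity $a$ tends to zero, at load $\alpha=\lambda/(2a|\ln a|)$ with $\sqrt\lambda<Q<1$. Let a cue have $xaN$ correct and $yaN$ wrong active neurons. For $y$ below an explicit bound we prove that every cue is retrieved if $x>Q+y\sqrt{\lambda/(1-Q)}$, that every cue dies out if $x<Q-y\sqrt{\lambda/Q}$, and that both outcomes occur between these lines. This holds for all times and for any limiting connectivity $c\in[0,1]$. Counting an explosion of the activity as a failure, we obtain the worst-case radius of attraction in closed form for $\lambda\ge3/4$ and $c\le1-\sqrt{1-\lambda}$. For every $c$, its supremum over $Q$ vanishes like $(1-\lambda)^{3/2}$ at the Gardner bound $\lambda=1$, and we find the prefactor. The results persist for exponentially long times up to the temperature $\sqrt\lambda/|\ln a|$.
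\end{abstract}

\section{Introduction}
Attractor networks of the Hopfield type \cite{hopfield} are the standard model for the recall of a memory from a faulty cue. With neurons $S_i\in\{0,1\}$, a threshold and patterns of small activity $a$, a Hebb rule stores about $1/(2a|\ln a|)$ patterns per connection \cite{tf,bds}. This is the leading term of Gardner's bound for arbitrary couplings \cite{gardner}. Under strong random dilution the dynamics reduces to a recursion for a few order parameters \cite{dgz,tsodyks}, and such recursions have served to compare threshold rules \cite{db,ka}. Gro\ss kinsky \cite{gross} describes a state by two overlaps, one on the active and one on the inactive neurons of a pattern, and finds the region of the $(Q,\alpha)$-plane in which both improve in one step. These calculations place the errors of the cue at random, as do the rigorous one step results for very sparse patterns in \cite{ghlv}. Errors in arbitrary positions were treated by Koml\'os and Paturi \cite{kp1,kp2}, who showed that the $\pm1$ model at small load corrects a positive fraction of them. Related estimates concern energy barriers \cite{newman,bg} and higher order couplings \cite{gaikwad}. All of these give sufficient conditions. We know of no published result that locates the boundary of such a basin at extensive load.

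Here we ask how much the two overlaps of \cite{gross} really determine: for which of their values do all states share one fate? For small $a$ and a constant threshold we answer this exactly in a strip of the overlap plane, where the number of wrong active neurons is below an explicit bound. The line that separates retrieval from extinction for random cues opens into a cone, inside which both outcomes occur (theorem \ref{main}). Its edges do not depend on the connectivity, although feedback loops are taken fully into account. For loads above three quarters of the Gardner bound and sufficient dilution, this gives the exact number of arbitrary errors that the network corrects while keeping its activity low. The number of errors can grow by a large factor before it decays, so the proof cannot rest on an improvement of the overlaps. We use a weighted count of the errors which contracts every two steps.

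The next two subsections set up the model and a description of states that may depend on the synapses. Section 2 treats zero temperature, section 3 treats noisy updating, and section 4 gives a summary. Two probabilistic estimates are proved in the appendix.

\subsection{The model}
There are $N$ neurons and $p$ patterns. The entries $\xi_i^\nu\in\{0,1\}$ are independent with mean $a$, and we put $\eta_i^\nu=\xi_i^\nu-a$. As in \cite{gross} the couplings are
\begin{equation}
J_{ij}=\frac{c_{ij}(1-\delta_{ij})}{Nc_Na(1-a)}\sum_{\nu=1}^p\eta_i^\nu\eta_j^\nu .
\label{hebb}
\end{equation}
The $c_{ij}\in\{0,1\}$ have mean $c_N$ and are independent of each other and of the patterns. We assume $c_NN\to\infty$ and $c_N\to c\in[0,1]$, which covers strong dilution as well as full connectivity. A state is identified with its set $S$ of active neurons. At zero temperature the update rule is
\[
S(t+1)=\{i:\ h_i(t)>Q\},\qquad h_i(t)=\sum_{j\in S(t)}J_{ij}.
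\]
Throughout we fix $0<\lambda<1$ and $\sqrt\lambda<Q<1$, and set
\[
L=\ln\frac1a,\qquad \alpha=\frac{\lambda}{2aL},\qquad p=\lfloor\alpha c_NN\rfloor,\qquad q_0=\frac{Q}{\sqrt\lambda}>1 .
\]
A property holds \emph{in the sparse limit} if there is an $a_0>0$ such that, for each fixed $a<a_0$, its probability tends to one as $N\to\infty$.

Let $P$ be the set of active neurons of the first pattern and $K=\#P$. We condition on $P$ and may assume $K/(aN)\to1$. Every neuron is given the mass $1/K$, so that $|S|=\#S/K$ and $|P|=1$. Integrals, norms and scalar products refer to this measure, and we ignore rounding to integers. Neurons not in $P$ are called \emph{outside} neurons, and active outside neurons are called \emph{wrong}. We write
\[
B_t=S(t)\setminus P,\qquad x_t=|S(t)\cap P|,\qquad y_t=|B_t|,
\]
and $(x,y)=(x_0,y_0)$ for the cue $S(0)$. In terms of the overlaps of \cite{gross}, $x=m_\uparrow$ and $y=(1-a)(1-m_\downarrow)/a$ as $N\to\infty$. The Hamming distance of the cue from the pattern is $(1-x+y)K$.

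Given a tolerance $\delta\in(0,\frac12)$ and a time $t_0$, we say that a cue
\begin{itemize}
\item \emph{is retrieved} if $|S(t)|\le2$ for all $t\ge1$ and $1-x_t+y_t\le\delta$ for all $t\ge t_0$;
\item \emph{dies out} if $|S(t)|\le\delta$ for all $t\ge t_0$;
\item \emph{explodes} if $|S(1)|$ or $|S(2)|$ exceeds $1/\delta$.
\end{itemize}
A statement about these outcomes always means that for every $\delta$ there is a $t_0$ for which it holds in the sparse limit.

For a cue with random errors, the one step equations of \cite{gross} involve a Gaussian noise of variance $\lambda(x+y)/(2L)$. As $a\to0$ they give
\begin{equation}
x_1\to\one\{x>Q\}\quad(x\ne Q),\qquad y_1=a^{\,q_0^2/(x+y)-1+o(1)} .
\label{random}
\end{equation}
So they predict an explosion if $x+y>q_0^2$. If $x+y<q_0^2$ they predict retrieval for $x>Q$ and extinction for $x<Q$.

\subsection{Description of an arbitrary state}\label{descr}
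Let $W_{ij}$ be the part of (\ref{hebb}) with $\nu\ge2$, and $w(i,j)=KW_{ij}/\sqrt\lambda$. The noise in the field of a state $S$ is then $\sqrt\lambda\int_Sw(i,j)\,dj$. For a kernel $F$ with symmetric part $F_s=(F+F^T)/2$ define
\[
V(F)=\|F\|^2+c\langle F,F^T\rangle=(1-c)\|F\|^2+2c\|F_s\|^2\ \ge\ \|F_s\|^2 .
\]
The following two lemmas are proved in the appendix.

\begin{lemma}\label{upper}
Fix $C,\epsilon>0$, $0<\lambda'<\lambda$ and a real $k\times k$ array $(f_{mn})$. In the sparse limit the following holds for all sets $U$ of outside neurons with $|U|\le C$, and all partitions of $P\cup U$ into cells $I_1,\dots,I_k$, each contained in $P$ or in $U$. If the kernel $F=\sum f_{mn}\one_{I_m\times I_n}$ satisfies $V(F\one_{U\times U})\le\lambda'/4$, then
\begin{equation}
2\langle F,w\rangle-V(F)\le|U|+\epsilon .
\label{ld}
\end{equation}
\end{lemma}

\begin{lemma}\label{lower}
Fix $C>1$ and $0<\epsilon<\frac14$. In the sparse limit, for every set $S$ with $1/C\le|S|\le C$ there are at least $Ka^{-\epsilon/2}$ neurons $i\notin S\cup P$ with $\int_Sw(i,j)\,dj\ge(1-4\epsilon)\sqrt{|S|}$. The same holds for $-w$, $w^T$ and $-w^T$.
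\end{lemma}

Lemma \ref{upper} is a union bound over the positions of the errors, in the tradition of \cite{kp1,newman}. For Gaussian matrices, such bounds and the greedy choices of section \ref{cues} are familiar from the study of submatrices with large average \cite{sn,gl}.

\paragraph{Limit networks.}
We remove the error terms by compactness. Suppose that some property does not hold in the sparse limit. The two lemmas with rational parameters make up countably many events. So we can choose $a_n\to0$, sizes $N_n$ as large as we wish, and realizations which violate the property but belong to the first $n$ of these events. We may also require the first estimate of (\ref{quasi}) in the appendix, with an error $o(K^2)$.

In each realization take $P$ and a fixed number of further sets of bounded mass, such as the states along a finite piece of a trajectory. Their Venn diagram divides their union into boundedly many cells. For two cells $I,I'$, lemma \ref{upper} gives
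\[
2f\iint_{I\times I'}w\le2f^2|I||I'|+C+1\qquad\text{whenever }2f^2|I||I'|\le\lambda/8 .
\]
Hence these integrals are bounded, and they tend to zero if $|I||I'|\to0$. We pass to a subsequence along which all masses and integrals converge, discard the cells of vanishing mass, and replace $w$ by its limiting mean on each pair of cells. The result is a finite object which we call a \emph{limit network}. In it all sets are unions of cells and all functions are constant on cells. Inequality (\ref{ld}) holds with $\epsilon=0$ for every $F$ on $(P\cup U)^2$ with $V(F\one_{U\times U})<\lambda/4$. By (\ref{quasi}), the mean field that a state $S$ produces on the cell of $i$ converges to
\begin{equation}
h(i)=|S\cap P|\,\one_P(i)+\sqrt\lambda\int_Sw(i,j)\,dj .
\label{field}
\end{equation}
Thus $h\ge Q$ on a cell whose neurons all fire, and $h\le Q$ on a cell whose neurons all stay silent.

In a limit network define the symmetric function
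\begin{equation}
\chi(i,j)=\sup_{f,f'\in\mathbb R}\left[2fw(i,j)+2f'w(j,i)-f^2-f'^2-2cff'\right].
\label{chi}
\end{equation}
Write $w_\pm\ge0$ for the positive and negative parts of $w$. Suitable choices of $f,f'$ give
\begin{equation}
\chi(i,j)\ge w(i,j)^2,\qquad \chi(i,j)\ge w_+(j,i)^2+w_-(i,j)^2 .
\label{chilow}
\end{equation}
For an outside neuron $j$ we put
\begin{gather*}
b(j)=1-\int_P\chi(i,j)\,di,\qquad u(j)=\|w_+(j,\cdot)\|_{L^2(P)},\\
v(j)=\|w_-(\cdot,j)\|_{L^2(P)},\qquad \bar v(j)=\|w(\cdot,j)\|_{L^2(P)},
\end{gather*}
and $b(U)=\int_Ub$. Here $u$ measures how strongly the pattern excites $j$, and $v$ how strongly $j$ inhibits the pattern. One may think of $\chi$ as the cost of atypical synapses. The freedom to choose a neuron pays for one unit of this cost, and $b$ is the part left for its synapses with other outside neurons.

\begin{lemma}\label{budget}
In a limit network $w=0$ on $P\times P$, and
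\begin{equation}
b\ge0,\qquad u^2+v^2+b\le1,\qquad \bar v^2+b\le1 .
\label{unit}
\end{equation}
For any sets $U,U'$ of outside neurons with $b(U\cup U')<\lambda/4$, disjoint or not,
\begin{equation}
\iint_{U\times U'}\chi\le b(U)+b(U') .
\label{bip}
\end{equation}
\end{lemma}

\begin{proof}
Taking $U=\emptyset$ in (\ref{ld}) and scaling $F$ to zero gives $w=0$ on $P\times P$. Optimizing over the values of $F$ on $U\times P$ and $P\times U$ gives
\[
2\langle F,w\rangle-V(F)\le b(U)\qquad\text{for all $F$ on $U\times U$ with }V(F)<\lambda/4 .
\]
With $F=0$ we get $b\ge0$, and the rest of (\ref{unit}) follows from (\ref{chilow}).

Now let $b(U)<\beta<\lambda/4$. Any $F$ on $U\times U$ with $V(F)>0$ has a multiple with $V=\beta$. Applying the last display to it shows $\langle F,w\rangle\le\sqrt{\beta V(F)}$, and hence $2\langle F,w\rangle-V(F)\le\beta$. Letting $\beta\downarrow b(U)$ and optimizing over all $F$, we get $\iint_{U\times U}\chi\le2b(U)$. Apply this to $U\cup U'$ and to $U\cap U'$. Then (\ref{bip}) follows from the symmetry of $\chi$ and
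\[
\one_{U\times U'}+\one_{U'\times U}\le\one_{(U\cup U')^2}+\one_{(U\cap U')^2}.\qedhere
\]
\end{proof}

\section{Outcome of the dynamics at zero temperature}
We call $\gamma>0$ \emph{admissible} if
\[
\gamma\le\min\left\{q_0^2-1,\ \tfrac3{16}\lambda,\ \tfrac9{64}\right\},
\]
and for such a number we define
\begin{gather*}
q=\sqrt{1+\gamma},\qquad g=q-1,\qquad r=g\sqrt\gamma,\qquad c_*=1-\tfrac54\sqrt\gamma,\\
\kappa=\max\{c,c_*\},\qquad \zeta=c_*/\kappa,\qquad y_*=r\sqrt\zeta .
\end{gather*}

\begin{theorem}\label{main}
Let $0<\lambda<1$, $\sqrt\lambda<Q<1$ and $c\in[0,1]$, and let $\gamma$ be admissible. The following holds in the sparse limit for cues with overlaps $(x,y)\in[0,1]\times[0,\infty)$.
\begin{enumerate}
\item[(i)] If $y<y_*$ and $x>Q+y\sqrt{\lambda/(1-Q)}$, every cue is retrieved.
\item[(ii)] If $y<y_*$ and $x<Q-y\sqrt{\lambda/Q}$, every cue dies out.
\item[(iii)] Let $x+y<q_0^2$. If $x<Q+y\sqrt{\lambda/(1-Q)}$, some cue dies out. If $x>Q-y\sqrt{\lambda/Q}$, some cue is retrieved.
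\item[(iv)] If $x+y>q_0^2$, every cue explodes.
\item[(v)] If $x>Q$ and $(q_0-\sqrt x)\sqrt{q_0^2-1}<y<\lambda/4$, some cue explodes.
\end{enumerate}
Parts (i), (ii) and (iv) hold simultaneously for all $(x,y)$ in any compact subset of the stated region.
\end{theorem}

Since $y_*<\gamma$, part (iii) applies in the whole strip $y<y_*$. So both lines in (i) and (ii) are sharp. In the proof we use the following consequences of admissibility:
\begin{equation}
g\le\frac\gamma2\le\frac3{16}\sqrt\gamma,\qquad
\frac12<\frac q{q+1}<\frac{17}{32}\le c_*\le\kappa,\qquad
\gamma+\max\{r,2\gamma^2\}<\frac\lambda4 .
\label{consts}
\end{equation}

\subsection{Evolution of the wrong neurons}\label{wrong}
To keep the masses bounded we first consider a \emph{capped} trajectory. Whenever an update produces wrong neurons of total mass more than $\gamma$, we keep only a subset of mass $\gamma$. It will turn out that the cap is never used. We work in a limit network that contains a finite piece of such a trajectory, with $y<y_*$. Put
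\[
\theta=q-u\ge g,\qquad \phi_t(i)=\int_{B_t}w(i,j)\,dj,\qquad R_t=\int_{B_t}v,\qquad \bar R_t=\int_{B_t}\bar v ,
\]
so that $R_t\le\bar R_t\le y_t$. The active neurons of $P$ contribute at most $\sqrt\lambda\,u$ to the field of an outside neuron, and $q\le q_0$. So (\ref{field}) gives
\begin{equation}
\phi_t\ge\theta\quad\text{on }B_{t+1}.
\label{fire}
\end{equation}
By Cauchy--Schwarz, (\ref{chilow}) and (\ref{bip}), this implies
\begin{equation}
\int_{B_{t+1}}\theta^2\le y_t\,[\,b(B_t)+b(B_{t+1})\,]\qquad\text{if }b(B_t\cup B_{t+1})<\lambda/4 .
\label{cs}
\end{equation}
The weighted count of the wrong neurons is
\[
M_t=\frac1{y_*^2}\int_{B_t}(\theta^2-rb).
\]
We may use (\ref{cs}) at $t=0$, because $y+\gamma<\lambda/4$. Since $y\le r$ and $b\le1-\bar v^2$, it gives
\begin{equation}
y_*^2M_1\le y\,b(B_0)\le y^2-\bar R_0^2 ,\qquad\text{and so}\quad M_1<1 .
\label{first}
\end{equation}
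Thus a cue that acts strongly on the pattern has little power left to recruit further wrong neurons.

We need three pointwise bounds:
\begin{equation}
\theta^2\ge\gamma b,\qquad
\theta^2-rb\ge\sqrt2\,rv,\qquad
\theta^2-rb\ge g^2+c_*qgb+\tfrac14q^2b^2 .
\label{point}
\end{equation}
The first follows from $(q-u)^2-\gamma(1-u^2)=(qu-1)^2$. For the others let $s=1-u^2\ge b+v^2$. The series of $\sqrt{1-s}$ gives
\[
\theta^2=q^2+1-s-2q\sqrt{1-s}\ \ge\ g^2+gs+\tfrac14qs^2+\tfrac18qs^3 .
\]
As $r\le g$, we get $\theta^2-rb\ge(g+v^2/2)^2$. By the inequality of arithmetic and geometric means, the square of the right side is at least $\frac{128}{27}g^3v^2\ge2(2+g)g^3v^2=2r^2v^2$. This proves the second bound. Using $s\ge b$ and $b^3\ge2gb^2-g^2b$ instead, we get
\[
\theta^2-rb\ge g^2+g\left(1-\sqrt\gamma-\tfrac18qg\right)b+\tfrac14q^2b^2 .
\]
The bracket is at least $c_*+g\ge qc_*$, because $g(1+q/8)\le\frac14\sqrt\gamma$. This proves the third bound.

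\begin{lemma}\label{two}
If $t\ge1$ and $M_t<1$, then
\[
y_t,\ y_{t+1}\le\gamma M_t,\qquad
\frac{R_t^2}{y_*^2}\le\frac{M_t^2}2,\qquad
M_{t+2}+4\,\frac{R_{t+1}^2}{y_*^2}\le M_t^2 .
\]
\end{lemma}

\begin{proof}
The bound on $R_t$ follows from (\ref{point}) and $y_*\le r$. If $B_t$ is empty, then so are all later $B_s$ by (\ref{fire}). We therefore assume $y_t>0$ and write
\[
M=M_t,\qquad X=\frac{y_t}\gamma,\qquad Y=\frac{y_{t+1}}{qg},\qquad Z=\frac{q\,b(B_t)}{g\gamma},\qquad H=\frac{Z^2}{4X}.
\]
Integrating the third bound of (\ref{point}) over $B_t$ and using Jensen's inequality gives $X+c_*Z+H\le\zeta M$. Hence
\begin{equation}
X+\tfrac12Z\le\zeta M,\qquad \kappa Z+H\le M-X\le M(1-X).
\label{size}
\end{equation}
In particular $Z\le2(1-X)$, so $b(B_t)\le\gamma^2(1-X)$ and (\ref{cs}) applies. Together with $\theta^2\ge\gamma b$ it gives $(1-X)\,b(B_{t+1})\le X\,b(B_t)$, so $b(B_{t+1})\le\gamma^2$. Since $y_{t+2}\le\gamma$, (\ref{consts}) shows that $b(B_t\cup B_{t+1}\cup B_{t+2})<\lambda/4$.

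If $y_{t+1}=0$ nothing is left to prove. Otherwise we apply (\ref{bip}) to $U=B_{t+1}$ and $U'=B_t\cup B_{t+2}$. For $i\in U$ and $j\in U'$ we insert
\[
f=\one_{B_t}(j)/q,\qquad f'=\psi(j)/y_{t+1}
\]
in (\ref{chi}), where $\psi\ge0$ is supported on $B_{t+2}$. With (\ref{fire}) this yields
\begin{multline*}
b(B_{t+1})+b(B_t)+b(B_{t+2}\setminus B_t)\\
\ge\frac2q\int_{B_{t+1}}\theta-\frac{y_ty_{t+1}}{q^2}
+\frac1{y_{t+1}}\int_{B_{t+2}}(2\psi\theta-\psi^2)-\frac{2c}q\int_{B_t}\psi .
\end{multline*}
The last term accounts for the feedback loops. By (\ref{unit}),
\[
\frac{2\theta}q-b-v^2\ge\Big(u-\frac1q\Big)^2+\frac\gamma{q^2}\ge\frac\gamma{q^2}.
\]
We insert this, multiply by $y_{t+1}$ and use $y_{t+1}\int_{B_{t+1}}v^2\ge R_{t+1}^2$. The result is
\begin{multline}
r^2\left[ZY-(1-X)Y^2\right]\ \ge\ R_{t+1}^2+\int_{B_{t+2}\cap B_t}\psi\,(2\theta-\psi-2cgY)\\
+\int_{B_{t+2}\setminus B_t}(2\psi\theta-\psi^2-y_{t+1}b).
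\label{window}
\end{multline}
The same calculation with $U'=B_t$ and $\psi=0$ shows that the left side is nonnegative. So $\kappa Y\le\kappa Z/(1-X)\le M<1$ by (\ref{size}). Since $\kappa\ge q/(q+1)$, this gives $y_{t+1}\le\gamma M$.

On $B_{t+2}\cap B_t$ take $\psi=(1-\kappa Y)\theta$ and use $cg\le\kappa\theta$. On $B_{t+2}\setminus B_t$ take $\psi=\theta$ and use $y_{t+1}b\le qgY\theta^2/\gamma\le\kappa Y\theta^2$. Both integrands in (\ref{window}) are then at least $(1-\kappa Y)^2\theta^2$, and so
\begin{equation}
(1-\kappa Y)^2M_{t+2}+\frac{R_{t+1}^2}{y_*^2}\ \le\ G:=\frac{ZY-(1-X)Y^2}\zeta .
\label{G}
\end{equation}
We bound $G$ in two ways. From $4XH=Z^2$ and (\ref{size}) we get
\[
Z^2\le(X+\tfrac12Z)(\tfrac12Z+H)\le\zeta M^2(1-X),\qquad\text{so}\qquad
G\le\frac{Z^2}{4\zeta(1-X)}\le\frac{M^2}4 .
\]
Next, $\zeta G=ZY(1-\kappa Y)-(1-X-\kappa Z)Y^2$. Maximizing over $Y/(1-\kappa Y)$ and using (\ref{size}) gives
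\[
\frac G{(1-\kappa Y)^2}\le\frac{Z^2}{4\zeta(1-X-\kappa Z)}\le\frac X\zeta\cdot\frac H{1-M+H}\le M^2,
\]
where the last step uses $X\le\zeta M$ and $H\le M$. Thus $G\le M^2\min\{\frac14,(1-\kappa Y)^2\}$. Dividing (\ref{G}) by this minimum completes the proof.
\end{proof}

By (\ref{first}) and lemma \ref{two}, $M_{2n+1}\le M_1^{2^n}$. So $y_t<\gamma$ for all $t\ge1$, and $y_t$ tends to zero at a doubly exponential rate.

\subsection{Involving the pattern neurons}
We now prove (i) and (ii). By lemma \ref{budget} the field on $P$ is $x_t+\sqrt\lambda\,\phi_t$. By Minkowski's inequality, the norms of $(\phi_t)_-$ and $\phi_t$ in $L^2(P)$ are at most $R_t$ and $\bar R_t$. Therefore
\begin{align}
(1-x_{t+1})(x_t-Q)^2&\le\lambda R_t^2&&\text{if }x_t>Q,\label{lose}\\
x_{t+1}(Q-x_t)^2&\le\lambda\bar R_t^2&&\text{if }x_t<Q.\label{gain}
\end{align}

For (i) put $\rup=(1-Q)^{3/2}/\sqrt\lambda$ and $z_t=(1-x_t)/(1-Q)$. The condition on $x$ reads $y<\rup(1-z_0)$. If $y_*>\rup$ we lower $\gamma$ until $y_*=\rup$, which does not change the region in (i). So we may assume $y_*\le\rup$. Inequality (\ref{lose}) becomes $z_{t+1}(1-z_t)^2\le R_t^2/\rup^2$ for $z_t<1$. With (\ref{first}) we get
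\begin{equation}
z_1+M_1\le\frac{\bar R_0^2}{\rup^2(1-z_0)^2}+\frac{y^2-\bar R_0^2}{y_*^2}
\le\max\left\{\frac{y^2}{\rup^2(1-z_0)^2},\ \frac{y^2}{y_*^2}\right\}<1 .
\label{start}
\end{equation}
Suppose that $t\ge1$ and $z_t+M_t<1$. Then $M_t/(1-z_t)\le z_t+M_t$, and lemma \ref{two} gives
\[
z_{t+1}\le\tfrac12(z_t+M_t)^2\le\tfrac12,\qquad
z_{t+2}+M_{t+2}\le4\frac{R_{t+1}^2}{y_*^2}+M_{t+2}\le M_t^2 .
\]
By induction $(x_t,y_t)\to(1,0)$, with bounds that are uniform on compact subsets of the region.

For (ii) put $r_0=Q^{3/2}/\sqrt\lambda>\lambda$ and $z_t=x_t/Q$. The condition on $x$ reads $y<r_0(1-z_0)$, and (\ref{gain}) becomes $z_{t+1}(1-z_t)^2\le\bar R_t^2/r_0^2$. As in (\ref{start}) we find $z_1+M_1<1$. We have $\bar R_t\le y_t$, $y_1\le\gamma M_1$ and $\gamma\le\frac3{16}r_0$, so $z_2\le(3/16)^2$. Whenever $t\ge2$ and $z_t\le\frac14$, we get $z_{t+1}\le y_t^2/(4\gamma)^2\le\frac1{16}$. Hence $(x_t,y_t)\to(0,0)$, again uniformly.

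It remains to return to the finite network and to cover all times. Let $\mathcal K$ be a compact subset of the region in (i). Taking $\delta$ small, we may enlarge $\mathcal K$ so that it contains all points with $1-x+y\le\delta$. Choose $t_0$ such that the bounds above give $1-x_t+y_t<\delta$ for $t\ge t_0$. We claim that in the sparse limit every cue in $\mathcal K$ satisfies
\begin{equation}
y_t<\gamma\quad(1\le t\le2t_0),\qquad 1-x_t+y_t\le\delta\quad(t_0\le t\le2t_0).
\label{finite}
\end{equation}
Otherwise the capped trajectories of violating cues give a limit network. In it $y_t<\gamma$, so for large $n$ the cap was never used and (\ref{finite}) holds, a contradiction. Now $S(t_0)$ is itself a cue in $\mathcal K$, and (\ref{finite}) holds for all such cues at once. We can therefore iterate it, which proves (i). The same argument with a neighbourhood of $(0,0)$ proves (ii).

\subsection{Cues that attain the bounds}\label{cues}
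\paragraph{Proof of (iii).}
Suppose $x<Q+y\sqrt{\lambda/(1-Q)}$. Choose $d\in(1-Q,1)$ with $x-y\sqrt{\lambda/d}<Q$, and a set $D\subset P$ of mass $d$. The cue consists of any subset of $P$ of mass $x$, together with the set $B_0$ of the $yK$ outside neurons $j$ for which $\int_Dw(i,j)\,di$ is smallest. Form a limit network from $D$ and the first two steps of the capped trajectory.

By lemma \ref{lower}, $\int_Dw(i,j)\,di\le-\sqrt d$ on $B_0$. Since $\bar v\le1$, equality holds in the Cauchy--Schwarz inequality. Thus $w=-1/\sqrt d$ on $D\times B_0$, and $\bar v=1$, $b=0$ on $B_0$. The field on $D$ is $x-y\sqrt{\lambda/d}<Q$, so $x_1\le1-d<Q$.

If $B_1$ had a cell, we could apply (\ref{bip}) to this cell and $B_0$. For $i$ in the cell this gives $\int_{B_0}\chi(i,j)\,dj\le b(i)$, and hence $\int_{P\cup B_0}w(i,j)^2\,dj\le1$. Its field would be at most $\sqrt{\lambda(x+y)}<Q$, which is impossible. So $B_1$ is empty. In the second step the field is $x_1<Q$ on $P$ and at most $\sqrt\lambda<Q$ outside, so $S(2)$ is empty in the limit network. In the sparse limit $|S(2)|$ is therefore as small as we wish, and the cue dies out by (ii).

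If $x>Q-y\sqrt{\lambda/Q}$, choose $d\in(Q,1)$ with $x+y\sqrt{\lambda/d}>Q$, and take the largest sums instead of the smallest. The same argument gives $x_1\ge d>Q$, $y_1=0$ and $(x_2,y_2)=(1,0)$. The cue is retrieved by (i).

\paragraph{Proof of (iv).}
Let $|S|$ lie in a compact subset of $(q_0^2,\infty)$. For small $\epsilon$, lemma \ref{lower} provides $Ka^{-\epsilon/2}$ outside neurons whose noise exceeds $Q$ by a fixed amount. The first pattern contributes at least $-(c_NN)^{-1}\sum_{j\in P}c_{ij}$ to the field of such a neuron. By (\ref{quasi}) the mean of this nonpositive term over these neurons is $O(a)$. By Markov's inequality at least half of them fire, so the next state has mass at least $\frac12a^{-\epsilon/2}$.

\paragraph{Proof of (v).}
Choose $d>q_0^2-1$ with $\sqrt x+y/\sqrt d>q_0$, and a set $P_0\subset P$ of mass $x$. Let $D$ consist of the $dK$ outside neurons $i$ with the largest $\int_{P_0}w(i,j)\,dj$. Let $B_0$ consist of the $yK$ neurons $j\notin P\cup D$ with the largest $\int_Dw(i,j)\,di$. The cue is $P_0\cup B_0$. Form a limit network from these sets and $S(1)\cap(P\cup D)$, without any cap.

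By lemma \ref{lower}, $\int_{P_0}w(i,j)\,dj\ge\sqrt x$ on $D$, which forces $b=0$ there. Since $y<\lambda/4$, (\ref{bip}) applies to $D$ and $B_0$. Together with lemma \ref{lower} it gives
\[
y\sqrt d\le\iint_{D\times B_0}w\le\sqrt{d\,y\,b(B_0)}\le y\sqrt d .
\]
So $w=1/\sqrt d$ on $D\times B_0$, and $b=1$, $\bar v=0$ on $B_0$. The field is $x>Q$ on $P$ and at least $\sqrt\lambda(\sqrt x+y/\sqrt d)>Q$ on $D$. Hence $|S(1)|\ge1+d-o(1)$, where $1+d>q_0^2$. Either $|S(1)|>1/\delta$, or (iv) applied to $S(1)$ gives $|S(2)|>1/\delta$, as its proof shows. This completes the proof of theorem \ref{main}.

\subsection{Radius of attraction and optimal threshold}
Let $r_{\rm w}$ be the supremum of all $\rho$ such that in the sparse limit every cue with $1-x+y\le\rho$ is retrieved. This is the worst-case radius of attraction in units of $aN$. Each of the two overlaps imposes a bound on it:
\[
\rup=\frac{(1-Q)^{3/2}}{\sqrt\lambda},\qquad
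\rdo=(q_0-1)\sqrt{q_0^2-1}=\frac{(Q-\sqrt\lambda)^{3/2}(Q+\sqrt\lambda)^{1/2}}\lambda .
\]

\begin{corollary}
Let $\frac34\le\lambda<1$ and $\sqrt\lambda<Q<1$. If $c\le1-\sqrt{1-\lambda}$, then
\begin{equation}
r_{\rm w}=\min\{\rup,\rdo\}.
\label{radius}
\end{equation}
For every $c\in[0,1]$ the ratio $r_{\rm w}/\min\{\rup,\rdo\}$ lies between $(1-\sqrt{1-\lambda})^{1/2}$ and $1$, and
\begin{equation}
\sup_{\sqrt\lambda<Q<1}r_{\rm w}\ \sim\ \frac12\left(\frac{1-\lambda}{1+2^{1/3}}\right)^{3/2}\qquad\text{as }\lambda\to1 .
\label{exponent}
\end{equation}
\end{corollary}

\begin{proof}
Choose $\gamma\le q_0^2-1$ such that $r=g^{3/2}(2+g)^{1/2}$ equals $\min\{\rup,\rdo\}$. Then
\[
(2\lambda)^{1/3}g\le1-Q\le1-(1+g)\sqrt\lambda .
\]
For $\lambda\ge\frac34$ we have $\sqrt\lambda+(2\lambda)^{1/3}>2$. Hence $g\le\frac12(1-\sqrt\lambda)\le0.27(1-\lambda)$ and $\gamma=g(2+g)\le\frac9{16}(1-\lambda)$. So $\gamma$ is admissible and $c_*\ge1-\sqrt{1-\lambda}$. Since $\lambda\ge1-Q$, all points with $1-x+y<\rup$ satisfy the condition on $x$ in (i). Thus $r_{\rm w}\ge y_*=r\sqrt\zeta$, which gives both lower bounds.

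For the upper bound take $x=1$. If $\rup\le\rdo$, then (iii) applies for $y$ slightly above $\rup$, because $\rdo<q_0^2-1$. If $\rdo<\rup$, then (v) applies for $y$ slightly above $\rdo=r<\lambda/4$.

Finally, $\min\{\rup,\rdo\}$ is largest where the two terms agree. As $\lambda\to1$ we have at this point $1-Q\sim2^{1/3}(q_0-1)$, $(1-Q)+(q_0-1)\sim\frac12(1-\lambda)$ and $\rdo\sim\sqrt2\,(q_0-1)^{3/2}$. This yields (\ref{exponent}).
\end{proof}

We compare these results with those for random errors.
\begin{itemize}
\item \textbf{Dependence on the load}\\
For random errors, (\ref{random}) gives the radius $\min\{1-Q,\,q_0^2-1\}$, whose maximum over $Q$ is asymptotic to $(1-\lambda)/3$. Arbitrary errors leave the storage capacity $\lambda=1$ unchanged, but they raise the exponent from $1$ to $3/2$.

\item \textbf{Dependence on the threshold}\\
For any $\lambda$ and $c$, and all $Q$ close enough to $1$, there is an admissible $\gamma$ with $\rup\le y_*$. Parts (i), (iii) and (iv) then determine the whole set of overlaps at which every cue is retrieved. Up to its boundary it is the triangle with corners $(Q,0)$, $(1,0)$ and $(1,\rup)$. Under the assumptions of (\ref{radius}) this holds for all thresholds from the optimal one upwards.

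\item \textbf{Improvement of the overlaps}\\
Let $x=1$ and $y<\rup\le y_*$. The first cue of section \ref{cues} silences any fraction $d<\lambda y^2/(1-Q)^2$ of the pattern, and by (i) it is still retrieved. For $y$ near $\rup$ the first step multiplies the number of errors by almost $\sqrt{\lambda/(1-Q)}$. This factor diverges as $Q\to1$.

\item \textbf{Cues without overlap}\\
The interval $Q^{3/2}/\sqrt\lambda<y<Q^2/\lambda$ is never empty. By (iii) with $x=0$, there is always a cue that recalls the pattern although it shares no active neuron with it. The observation in \cite{gross} that the dynamics does not create an overlap thus depends on the state being random.
\end{itemize}

\section{Noisy updating}
At temperature $T$ a neuron fires with probability $(1+e^{-2(h_i(t)-Q)/T})^{-1}$. Equivalently, it fires if $h_i(t)+\frac T2\Lambda_i(t)>Q$, where the $\Lambda_i(t)$ are independent standard logistic variables. We use the same variables for all cues, so a cue may even be chosen with knowledge of the noise.

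\begin{theorem}\label{temp}
Let $0\le T\le\sqrt\lambda/L$. Then theorem \ref{main} and its corollary hold with the same constants, if the outcomes are defined by the times $t\le e^{aN}$ only.
\end{theorem}

\begin{proof}
For a time window of fixed length put $\ell(i)=L^{-1}\sum_t|\Lambda_i(t)|$, where the sum runs over the window. Within it the thermal term is at most $\frac12\sqrt\lambda\,\ell(i)$ in absolute value. For $0<s<1$ we have $\E e^{s|\Lambda|}\le2/(1-s)$. So adding $sKL\int_{P\cup U}\ell$ to the exponent in (\ref{mgf}) below costs only a factor $e^{O(K)}$. The failure probability $e^{-\epsilon KL/2}$ found there can also be summed over $e^{aN}$ windows. Hence lemma \ref{upper} holds for all windows at once, with $s\int_{P\cup U}\ell$ added to the left side of (\ref{ld}).

The cell means of $\ell$ are then bounded on cells of nonvanishing mass. We include them in the limit network and let $s\to1$. Taking $U=\emptyset$ shows $\ell=0$ on $P$. Outside $P$ we redefine
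\[
b=1-\ell-\int_P\chi,\qquad u=\sqrt{u_0^2+\ell},
\]
where $u_0$ is the former $u$. Lemma \ref{budget} holds with the same proof. Since $u_0\le u\le1$ we have $u\ge u_0+\ell/2$, so (\ref{fire}) remains true. The proofs of (i) and (ii) use nothing else, and (\ref{finite}) can be iterated up to time $e^{aN}$.

In (iii) the bound on the field of an outside neuron, including the thermal term, becomes
\[
\sqrt\lambda\left(\sqrt{(x+y)(1-\ell)}+\ell/2\right)\le\sqrt\lambda\,\max\{1,\sqrt{x+y}\}<Q .
\]
In (v) we find $\ell=0$ on $D$ along with $b=0$, so the argument is unchanged. In (iv) each of the $\frac12Ka^{-\epsilon/2}$ neurons with field above $Q$ fires independently with probability at least $\frac12$. A quarter of them fire, except with probability $\exp(-Ka^{-\epsilon/2}/32)$. This can be summed over the $e^{O(KL)}$ states of bounded mass and over the first two steps. The corollary follows as before.
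\end{proof}

The constant in theorem \ref{temp} cannot be raised for all thresholds at once. Take $T=\vartheta\sqrt\lambda/L$ with $\vartheta>1$ and start from the pattern itself, so that the one step equations of \cite{gross} apply. The neurons with synaptic noise above $\sqrt\lambda/\vartheta$ alone give $y_1\ge a^{\,2q_0/\vartheta-1/\vartheta^2-1+o(1)}$. This diverges as $a\to0$ if $q_0<\frac12(\vartheta+1/\vartheta)$.

\section{Conclusion}
We have determined when the two overlaps of a cue fix its fate, in the limit of low activity, for a constant threshold and for $y<y_*$. They do so outside a cone with edges $x=Q+y\sqrt{\lambda/(1-Q)}$ and $x=Q-y\sqrt{\lambda/Q}$. Inside the cone, cues with either outcome are found by sorting sums of synapses. For $\lambda\ge\frac34$ and $c\le1-\sqrt{1-\lambda}$ we obtained the exact worst-case radius of attraction, and for all $c$ its optimal value at the Gardner bound to leading order.

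Several questions remain open. We have not classified the whole overlap plane for $y\ge y_*$. For $\lambda\ge\frac34$ and $c>1-\sqrt{1-\lambda}$ we have in general determined the radius only up to the factor given in the corollary. An explosion counts as a failure by definition, and we have not excluded a later return to the pattern. Finally, our argument gives no rate of convergence in $a$. Since the small parameter is $1/|\ln a|$, sizeable corrections should be expected at the activities used in simulations.

\appendix
\section*{Appendix. Estimates for the synaptic noise}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
In this appendix $a$ is small and fixed, and $o(\cdot)$ refers to $N\to\infty$. Constants in $O(\cdot)$ do not depend on $a$ unless we write $O_a(\cdot)$. For $i\ne j$ put
\[
\Gamma_{ij}=\frac1{a(1-a)\sqrt p}\sum_{\nu\ge2}\eta_i^\nu\eta_j^\nu,\qquad\text{so that}\qquad W_{ij}=\frac{\sqrt p}{c_NN}\,c_{ij}\Gamma_{ij},
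\]
and let $\Gamma_{ii}=0$. With probability tending to one we have, uniformly in all sets $I,I'$ of neurons,
\begin{equation}
\sum_{I\times I'}\Big(\frac{c_{ij}}{c_N}-1\Big)=o(N^2),\qquad
\sum_{I\times I'}(\Gamma_{ij}^2-1)=o(N^2),\qquad
\sum_{i,j}|\Gamma_{ij}|^3\le N^2p^{1/8}.
\label{quasi}
\end{equation}
The first estimate follows from Chernoff's bound and a union over $4^N$ pairs, since $c_NN\to\infty$. For distinct $i,j,k,l$ the vector $(\Gamma_{ij},\Gamma_{jk},\Gamma_{kl},\Gamma_{li})$ is a normalized sum of $p-1\to\infty$ bounded i.i.d.\ vectors with uncorrelated components. Its moments converge to those of four independent standard Gaussians. So the fourth power of the symmetric matrix $(\Gamma_{ij}^2-1)$ has expected trace $o(N^4)$, and the norm of this matrix is $o(N)$ in probability. This gives the second estimate. The third is Markov's inequality.

Let $\mathcal E_\nu$ be the event that pattern $\nu$ has at most $2aK$ active neurons in $P$. Let $\mathcal G$ be the event that all $\mathcal E_\nu$ with $\nu\ge2$ occur and that the last two estimates of (\ref{quasi}) hold. It depends only on the patterns, and by Chernoff's bound its probability tends to one.

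\subsection*{Proof of lemma \ref{upper}}
Fix $U$ and a partition with $V(F\one_{U\times U})\le\lambda'/4$. We show that, uniformly in these choices,
\begin{equation}
\E\left[e^{2KL\langle F,w\rangle}\one_{\mathcal G}\right]\le\exp\big(KL\,[V(F)+O(aL)]+o(N)\big).
\label{mgf}
\end{equation}
This suffices. Indeed, by Markov's inequality (\ref{ld}) then fails on $\mathcal G$ with probability at most $\exp(-KL[|U|+\epsilon-O(aL)]+o(N))$. The number of choices with $\#U=n\le CK$ is at most $\binom Nnk^{n+K}\le e^{nL+O(K)}$. So for small $a$ and large $N$ the total failure probability on $\mathcal G$ is at most $e^{-\epsilon KL/2}$.

\emph{Average over the dilution.} Write $2KL\langle F,w\rangle=\sum c_{ij}s_{ij}$ with
\[
s_{ij}=\frac{2L\sqrt p}{\sqrt\lambda\,c_NN}\,F(i,j)\,\Gamma_{ij}=O_a(1).
\]
For bounded $s$, Taylor's formula gives $\ln\E e^{c_{ij}s}=c_Ns+\frac12c_N(1-c_N)s^2+O_a(c_N|s|^3)$. On $\mathcal G$ the cubic terms sum to $O_a(Np^{-3/8})=o(N)$. By (\ref{quasi}) the quadratic terms sum to $(1-c)KL\|F\|^2+o(N)$. The linear terms sum to $\sum_{\nu\ge2}\Psi_\nu$, where the $\Psi_\nu$ are independent copies of
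\[
\Psi=\frac{2LK}{\sqrt\lambda\,Na(1-a)}\Big[\sum_{m,n}f_{mn}Z_mZ_n-\frac1K\sum_iF(i,i)\,\eta_i^2\Big],
\qquad Z_m=\frac1{\sqrt K}\sum_{i\in I_m}\eta_i .
\]

\emph{Average over one pattern.} We omit empty cells and the index $\nu$. We first show that $e^\Psi\one_{\mathcal E}$ is uniformly integrable. By Cauchy--Schwarz and $\|F_s\one_{U\times U}\|^2\le\lambda'/4$, the terms of the quadratic form with both cells in $U$ sum to at most $\frac12\sqrt{\lambda'}\sum_{I_m\subset U}Z_m^2/|I_m|$. We split the mixed terms by Young's inequality, with a small weight on the cell in $U$. This gives constants $\rho<1$ and $C'$, independent of small $a$ and large $N$, with
\[
\Psi\le\rho L\sum_{I_m\subset U}\frac{Z_m^2}{|I_m|}+C'L\Big(1+\sum_{I_m\subset P}Z_m^2\Big).
\]
The $Z_m$ are independent. For the cells in $U$ we use the Kearns--Saul inequality (\cite{ks}, proved in \cite[theorem 4]{bk}),
\[
\E e^{t\eta}\le\exp\left(\frac{(1-2a)\,t^2}{4\ln((1-a)/a)}\right)\qquad\text{for all }t\in\mathbb R .
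\]
For small $a$ the right side is at most $e^{t^2/(4L)}$. Integrating against a Gaussian $t$ gives $\E\exp(\rho'LZ_m^2/|I_m|)\le(1-\rho')^{-1/2}$ for all $0<\rho'<1$. For the cells in $P$ we have $|Z_m|\le2a\sqrt K$ on $\mathcal E$. For $z\le2a\sqrt K$, Bernstein's inequality bounds the probability of $|Z_m|>z$ by $2e^{-z^2/(4a)}$. Since $aL$ is small, it follows that $\E[e^{(1+\epsilon')\Psi}\one_{\mathcal E}]$ is bounded in $N$ for some $\epsilon'>0$, uniformly in the partition.

Now consider any sequence of partitions along which the masses of the cells converge. By the central limit theorem $\Psi$ converges in law to $\sum_l\omega_l(G_l^2-1)$. Here the $G_l$ are independent standard Gaussians, and the $\omega_l=O(aL)$ are the eigenvalues of the limiting integral operator $2aLF_s/\sqrt\lambda$. The logarithm of the exponential moment of this variable is $\sum_l[-\frac12\ln(1-2\omega_l)-\omega_l]$. By uniform integrability and a subsequence argument,
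\[
\ln\E\left[e^\Psi\one_{\mathcal E}\right]=\frac{4a^2L^2}\lambda\left(\|F_s\|^2+O(aL)\right)+o(1)
\]
uniformly in the partition. Multiplying by $p-1=\lambda cN/(2aL)+o(N)$ gives $2cKL(\|F_s\|^2+O(aL))+o(N)$. Adding the contribution of the dilution proves (\ref{mgf}). \qed

\subsection*{Proof of lemma \ref{lower}}
The matrix $W^T$ has the same law as $W$, and the argument below applies equally to $-W$. There are $e^{O(KL)}$ sets $S$. We may therefore ignore, for each $S$, events of probability $\exp(-\mathrm{const}\cdot Na^{1-\epsilon})$.

We use the following consequence of the Berry--Esseen theorem. Fix $\omega>0$, and consider a sum of independent centred variables whose third absolute moments add up to $o(1)$. If its variance is at least $(1-\epsilon)\omega/(2L)-o(1)$, then for small $a$ and large $N$
\begin{equation}
\text{the sum exceeds $(1-2\epsilon)\omega$ with probability at least }a^{(1-\epsilon)\omega}.
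\label{be}
\end{equation}
For $i\notin S\cup P$ write $|S|^{-1/2}\int_Sw(i,j)\,dj=X_i+Y_i$, where $X_i$ is the conditional mean given the patterns.

\emph{The contribution of the patterns.} Let $\tau_\nu=(a(1-a)\#S)^{-1/2}\sum_{j\in S}\eta_j^\nu$. Up to a deterministic factor $1+o(1)$,
\[
X_i=\frac1{\sqrt{\lambda N(1-a)}}\sum_{\nu\ge2}\tau_\nu\eta_i^\nu .
\]
We condition on the entries of the patterns on $S$, which makes the $X_i$ independent. A $p\times N$ matrix with bounded centred i.i.d.\ entries of variance one, with $p/N$ convergent, has norm at most $(1+o(1))(\sqrt p+\sqrt N)$ with probability tending to one \cite{geman}. (If $p/N\to0$, add rows.) Hence $\sum\tau_\nu^2\le4(p+N)$ for all $S$ at once. So every partial sum of $X_i$ over a set of patterns determined by the $\tau_\nu$ has conditional variance $O(1/L)$. By Chebyshev's inequality such a sum is at least $-\epsilon$ with probability at least $\frac12$.

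Suppose $c>0$, and call $\nu$ small if $\tau_\nu^2\le8/\epsilon$. For large $N$ we have $\E\tau_\nu^4\le4$, so $\E[\tau_\nu^2;\ \nu\text{ small}]\ge1-\epsilon/2$. By Hoeffding's inequality the sum of $\tau_\nu^2$ over the small $\nu$ is at least $(1-\epsilon)(p-1)$, except with probability $e^{-\mathrm{const}\cdot p}$. This event can be ignored, since $p\ge N$ for small $a$. So (\ref{be}) applies with $\omega=c$ to the part of $X_i$ with small $\nu$. The remaining part is independent of it. Therefore
\begin{equation}
X_i\ge(1-2\epsilon)c-\epsilon
\label{X}
\end{equation}
with conditional probability at least $\frac12a^{(1-\epsilon)c}$. For $c=0$ this follows from Chebyshev's inequality alone. By Chernoff's bound, for every $S$ at least $\frac18Na^{(1-\epsilon)c}$ neurons satisfy (\ref{X}).

\emph{The contribution of the dilution.} Now condition on all patterns, on the event $\mathcal G$. The variables
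\[
Y_i=\frac{\sqrt p}{c_NN\sqrt{\lambda|S|}}\sum_{j\in S}(c_{ij}-c_N)\,\Gamma_{ij}
\]
are independent. By (\ref{quasi}), for every $S$ all but $o(N)$ neurons $i$ satisfy $\sum_{j\in S}\Gamma_{ij}^2=\#S+o(N)$ and $\sum_j|\Gamma_{ij}|^3\le Np^{1/4}$. For these, $Y_i$ has variance $(1-c)/(2L)+o(1)$, and the third absolute moments of its terms add up to $O_a(p^{-1/4})$. Thus
\[
Y_i\ge(1-2\epsilon)(1-c)-\epsilon
\]
with probability at least $\frac12a^{(1-\epsilon)(1-c)}$. This follows from (\ref{be}) if $c<1$ and from Chebyshev's inequality if $c=1$. By Chernoff's bound again, for every $S$ at least $\frac1{64}Na^{1-\epsilon}\ge Ka^{-\epsilon/2}$ neurons satisfy both this inequality and (\ref{X}). They have $X_i+Y_i\ge1-4\epsilon$. \qed

\begin{thebibliography}{99}
\bibitem{hopfield} Hopfield J J 1982 \emph{Proc. Natl Acad. Sci. USA} \textbf{79} 2554
\bibitem{tf} Tsodyks M V and Feigel'man M V 1988 \emph{Europhys. Lett.} \textbf{6} 101
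\bibitem{bds} Buhmann J, Divko R and Schulten K 1989 \emph{Phys. Rev. A} \textbf{39} 2689
\bibitem{gardner} Gardner E 1988 \emph{J. Phys. A: Math. Gen.} \textbf{21} 257
\bibitem{dgz} Derrida B, Gardner E and Zippelius A 1987 \emph{Europhys. Lett.} \textbf{4} 167
\bibitem{tsodyks} Tsodyks M V 1988 \emph{Europhys. Lett.} \textbf{7} 203
\bibitem{db} Dominguez D R C and Boll\'e D 1998 Self-control in sparsely coded networks, arXiv:cond-mat/9801273
\bibitem{ka} Kitano K and Aoyagi T 1998 Retrieval dynamics of neural networks for sparsely coded sequential patterns, arXiv:cond-mat/9805135
\bibitem{gross} Gro\ss kinsky S 1999 Dynamical properties of a randomly diluted neural network with variable activity, arXiv:cond-mat/9903114
\bibitem{ghlv} Gripon V, Heusel J, L\"owe M and Vermet F 2015 A comparative study of sparse associative memories, arXiv:1512.08892
\bibitem{kp1} Koml\'os J and Paturi R 1988 \emph{Neural Networks} \textbf{1} 239
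\bibitem{kp2} Koml\'os J and Paturi R 1993 \emph{J. Comput. Syst. Sci.} \textbf{47} 350
\bibitem{newman} Newman C M 1988 \emph{Neural Networks} \textbf{1} 223
\bibitem{bg} Bovier A and Gayrard V 1992 \emph{J. Stat. Phys.} \textbf{69} 597
\bibitem{gaikwad} Gaikwad M 2026 Algorithmic analysis of dense associative memory: finite-size guarantees and adversarial robustness, arXiv:2604.12811
\bibitem{sn} Sun X and Nobel A B 2013 \emph{Bernoulli} \textbf{19} 275
\bibitem{gl} Gamarnik D and Li Q 2018 \emph{Ann. Statist.} \textbf{46} 2511
\bibitem{ks} Kearns M J and Saul L K 1998 \emph{Proc. 14th Conf. on Uncertainty in Artificial Intelligence} p 311
\bibitem{bk} Berend D and Kontorovich A 2012 On the concentration of the missing mass, arXiv:1210.3248
\bibitem{geman} Geman S 1980 \emph{Ann. Probab.} \textbf{8} 252
\end{thebibliography}

\end{document}
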